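# Learning from positive data with an unknown instance distribution: a dichotomy for finite classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton showed that positive examples are enough for learning with low expected error, provided that the learner is given the instance distribution. With no knowledge of that distribution, a class of $N$ hypotheses can require of the order of $N$ examples. This paper determines what partial knowledge can achieve. The learner knows only that the distribution belongs to a family $\mathcal D$, which may be any family on a countable instance space. Error is measured relative to the probability of the target, and the output need not belong to the class. It is shown that every family behaves in one of two ways. Either some class of $N$ hypotheses requires $\Omega(N)$ examples, for every $N$, or all classes can be learned from a number of examples polylogarithmic in $N$. The outcome is decided by classes in which each hypothesis omits one cell of a partition. Any fixed advantage over blind guessing on these classes, obtained from sufficiently few examples per cell, converts into a learner for every finite class. For finite families on finite spaces the obstruction is given a combinatorial form. The results are applied to stochastic logic programs with unknown labels. All bounds concern sample size rather than running time.

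## 1 Introduction

Negative results on learning from positive examples begin with Gold [7]. Their source is that an over-general hypothesis is never contradicted by the data. Muggleton [14] showed how random sampling removes this difficulty. A learner which trades the size of a hypothesis against its generality has expected error at most $(2.33+2\ln m)/m$ after $m$ positive examples, when the $i$th hypothesis has prior probability proportional to $1/i^2$ and generality at most $1/2$. The argument does not depend on how hypotheses are represented. He concluded that language acquisition may need less innate knowledge than Gold's theorem suggests.

One piece of innate knowledge remains in this account. The generality of a hypothesis is its probability under the instance distribution, so the learner must know the probabilities of instances which it will never see. In the Progol system this knowledge is replaced by a model, a stochastic logic program whose labels are estimated from the positive examples. The theorems of [14] do not cover that step. They leave a basic question: how much must be known about the instance distribution for positive data to suffice, whatever the hypothesis class?

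The present paper answers this question for finite classes and relative error, up to polynomial factors. Knowledge is represented by a family $\mathcal D$ of possible instance distributions. No parametric form, reference distribution or bound on the size of $\mathcal D$ is assumed.

The main theorem is a reduction. Split a set into $K$ cells and let the target be the set with one cell removed. A learner which ignores the data can guarantee expected relative error $3/4$. Suppose that, under $\mathcal D$, some $n$ examples bring the error on all such problems below $3/4-(n+1)/K$ by a fixed margin. Then every class of $N$ hypotheses is learnable under $\mathcal D$ from a number of examples polynomial in $n$ and $\ln N$. It follows that no family has a worst-case sample size growing like $\sqrt N$, or at any other rate which is sublinear but exceeds every power of $\ln N$.

Section 2 sets out the framework and Section 3 introduces cell classes. The error bounds are stated in Section 4, and the algorithm behind them is described in Section 5. Section 6 treats stochastic logic programs. Section 7 compares the results with earlier work and lists what remains open. The theorems are proved in Appendix A.

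## 2 Positive example framework

Let $X$ be a countable instance space, $\mathcal H\subseteq 2^X$ a hypothesis class and $\mathcal D$ a non-empty family of probability distributions on $X$. The teacher holds $D\in\mathcal D$ and a target $T\in\mathcal H$ with $D(T)>0$. The learner knows $\mathcal H$ and $\mathcal D$, and receives $m$ independent examples from the conditional distribution $D|_T$. It receives no negative or unlabelled examples.

The output $G$ may be any subset of $X$. Learners may randomise. Formally, a learner assigns to every sample a countably supported distribution over outputs, so no questions of measurability arise. The *relative error* of $G$ is

$$\mathrm{Rel}(G,T)=\min\left\{1,\ \frac{D(G\setminus T)+D(T\setminus G)}{D(T)}\right\}.$$

This is at least the absolute error $D(G\setminus T)+D(T\setminus G)$ used in [14]. All upper bounds below therefore hold for absolute error too. The lower bounds are claimed for relative error only.

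Relative error is the meaningful criterion for sparse targets such as languages. In the grammar domain of [14] roughly four random sentences in ten thousand were grammatical, so the empty language would have had negligible absolute error. A similar criterion is used in [4].

The *risk* of $\mathcal H$ at sample size $m$ is the infimum over learners of $\sup_{D,T}\mathbb E\,\mathrm{Rel}(G,T)$. Let $\mathrm{Risk}_{\mathcal D}(N,m)$ be the supremum of the risk over classes with at most $N$ members.

One bound needs no knowledge of $D$. The intersection of the consistent hypotheses lies inside $T$. A hypothesis which omits a fraction $p$ of $T$ stays consistent with probability $(1-p)^m$, and $p(1-p)^m\le 1/(m+1)$. Hence

$$\mathrm{Risk}_{\mathcal D}(N,m)\le \frac{N}{m+1}. \tag{1}$$

The sample size this requires is exponential in the description length $\log_2 N$.

## 3 Cell classes

Let $A_1,\dots,A_K$ be disjoint, possibly empty, subsets of $X$ with union $A$. The corresponding *$K$-cell class* is

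$$\{A\setminus A_1,\ \dots,\ A\setminus A_K\}.$$

Let $\mathrm{Cell}_{\mathcal D}(K,n)$ be the supremum of the risk of $K$-cell classes at sample size $n$.

With far fewer than $K$ examples most cells are unseen. One unseen cell is forbidden, and it may carry more probability than the whole target. The learner has to use its knowledge of $\mathcal D$ to decide which unseen instances are safe to accept.

Consider the blind learner which accepts each cell independently with probability $1/2$. With probability $1/2$ it avoids the forbidden cell, and it then misses half of the target on average. So for every family

$$\mathrm{Cell}_{\mathcal D}(K,0)\le 3/4. \tag{2}$$

The *cell number* $\kappa(\mathcal D)$ is the least $K\ge 10$ with $\mathrm{Cell}_{\mathcal D}(K,\lfloor K/10\rfloor)\le 1/2$. It is infinite if there is no such $K$.

## 4 Bounds on expected error

Constants in $O(\cdot)$ are absolute unless stated otherwise.

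**Theorem 1 Reduction to cell classes.** *Let $\mathcal D$ be any family of distributions on a countable set $X$. Let $K\ge2$ and $n\ge0$ be integers and let $\gamma>0$. Suppose that every $K$-cell class has a learner which uses $n$ positive examples and has expected relative error at most*

$$\frac34-\frac{n+1}{K}-\gamma$$

*for every $D\in\mathcal D$ and every target. Let $N\ge2$, $0<\epsilon\le1/2$ and $S=\ln\frac{N}{\gamma\epsilon}$. Then every class $\mathcal H$ with at most $N$ members has a learner which uses*

$$m=O\!\left(\frac{(n+1)^2S^3}{\gamma^{10}\,\epsilon}\,\ln\frac S\gamma\,\ln\frac1\epsilon\right)$$

*positive examples and has expected relative error at most $\epsilon$ for every $D\in\mathcal D$ and every target $T\in\mathcal H$.*

*If the supposition holds only for targets of probability at least $g_0$, the conclusion holds for targets with $D(T)\ge mg_0$.*

**Proof.** See Appendix A.1. □

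Since $\mathcal D$ is arbitrary, Theorem 1 divides all families into two kinds.

**Theorem 2 Dichotomy.** *For every family $\mathcal D$ of distributions on a countable set, exactly one of the following holds.*

1. *For all $N\ge2$ and $m\ge0$,*
$$\mathrm{Risk}_{\mathcal D}(N,m)\ \ge\ \mathrm{Cell}_{\mathcal D}(N,m)\ \ge\ \frac34-\frac{m+1}{N}.$$
2. *There is a constant $c_{\mathcal D}$ such that for all $N\ge2$ and $m\ge1$,*
$$\mathrm{Risk}_{\mathcal D}(N,m)\ \le\ c_{\mathcal D}\,\frac{\ln^5(Nm)}{m}.$$

*The second case holds if and only if $\kappa(\mathcal D)$ is finite, and then one may take $c_{\mathcal D}=O(\kappa(\mathcal D)^2)$.*

**Proof.** See Appendix A.2. □

In the first case the worst-case sample size for error $1/2$ lies between $N/4-1$ and $2N$, by (1). Knowledge of $\mathcal D$ then saves at most a constant factor on the hardest classes. In the second case the guarantee of [14] is recovered up to logarithms.

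**Corollary 1 Bayesian expected error.** *Let $\kappa(\mathcal D)$ be finite, and let the target be drawn from $H_1,H_2,\dots$ with probabilities proportional to $1/i^2$. For each $m\ge 2$ there is a learner whose expected error from $m$ positive examples is $O(\kappa(\mathcal D)^2\ln^5 m/m)$, for every $D\in\mathcal D$ under which the $H_i$ have positive probability.*

**Proof.** Apply Theorem 2 to the first $m$ hypotheses. The others have total prior probability at most $1/m$. □

For instances of bounded length, the cell number decides whether the VC dimension controls learning from positive data.

**Corollary 2 Polynomial sample size.** *For each $\ell$ let $\mathcal D_\ell$ be a family of distributions on $\{0,1\}^\ell$. The following are equivalent.*

- *(a) $\kappa(\mathcal D_\ell)$ is bounded by a polynomial in $\ell$.*
- *(b) There is a polynomial $p$ such that every class on $\{0,1\}^\ell$ of VC dimension at most $d$ is learnable under $\mathcal D_\ell$, to expected relative error $\epsilon$, from $p(\ell,d,1/\epsilon)$ positive examples.*

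**Proof.** By Sauer's lemma [17] such a class has at most $(2^\ell+1)^d$ members, so (a) implies (b) by Theorem 2. A cell class has VC dimension at most 1, since two instances in one cell cannot be separated and two in different cells cannot both be omitted. Hence (b) gives $\kappa(\mathcal D_\ell)\le10\lceil 1+p(\ell,1,2)\rceil$. □

The cell number is defined through a learning problem. When $X$ and $\mathcal D$ are finite, the obstruction can be read directly from the distributions. A *$K$-trap* for $\mathcal D$ consists of distinct instances $x_1,\dots,x_K$, numbers $p_1,\dots,p_K\in[1,2]$, and positive multiples $D_1,\dots,D_K$ of members of $\mathcal D$, such that for every $j$

$$D_j(x_j)\ge 6K\qquad\text{and}\qquad\sum_{i\ne j}\left(\sqrt{D_j(x_i)}-\sqrt{p_i}\right)^2\le1 .$$

Thus any one of the instances can be made dominant while the relative weights of the others hardly change.

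**Theorem 3 Traps.** *If $\mathcal D$ has a $K$-trap, then*

$$\mathrm{Risk}_{\mathcal D}(K,m)\ge \frac34-\sqrt{\frac{12(m+1)}K}.$$

*If $X$ and $\mathcal D$ are finite and $\mathcal D$ has no $K$-trap, then for all $N,m\ge2$*

$$\mathrm{Risk}_{\mathcal D}(N,m)=O\!\left(\frac{K\,\ln(mN|\mathcal D|)\,\ln(m|X|)}{m}\right).$$

**Proof.** See Appendix A.3. □

The family of all distributions on an infinite set has traps of every size, so it falls under the first case of Theorem 2. It also satisfies (2). The constant $3/4$ in Theorem 1 therefore cannot be increased.

## 5 The algorithm

This section describes the learner of Theorem 1. It uses $\mathcal D$ only through calls to the cell learners.

Each hypothesis $H$ keeps a set $W(H)$ of instances which it *suspects*, initially $X\setminus H$. There is also a set $F$ of instances rejected outright, initially empty. The final output is

$$G=X\setminus\Big(F\cup\bigcup_{H\in\mathcal H}W(H)\Big).$$

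The aim is to shrink the sets $W(H)$ until their union contains little of the target, while the unknown $T$ releases little probability from its own set $W(T)$.

The algorithm runs for $R$ rounds. Round $i$ uses an integer $M=M_i$, which decreases geometrically with $i$. The parameters $R$, $M_i$, $\zeta$, $r$ and $s$ are fixed in Appendix A.1. A round has three steps.

1. **Reject.** Move every instance suspected by more than $\zeta M$ hypotheses into $F$, and delete it from all the sets $W(H)$.

2. **Test.** Carry out $r$ independent trials. In each trial, assign every hypothesis to one of $M$ groups and give it one of $K$ colours, all uniformly and independently. Draw $s$ fresh examples. Then treat each group as follows.
   - Let $A$ be the set of instances suspected by exactly one member of the group. Let $A_j$ be the part of $A$ for which that member has colour $j$.
   - If at most $n$ of the examples lie in $A$, the group is *idle* and clears nothing.
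   - Otherwise the group is *active*. Run the learner for the cells $A_1,\dots,A_K$ on the first $n$ examples in $A$, obtaining a set $U$. Let $y$ be the next example in $A$. The group *clears* $A\cap U$ if $y\in U$, and clears all of $A$ if $y\notin U$.

3. **Release.** Delete $x$ from $W(H)$ if the group containing $H$ cleared $x$ in at least $(3/4-\gamma/2)r$ trials.

The clearing rule explains the constant $3/4$. In an active group, an instance $x\in A$ stays uncleared only when $U$ rejects $x$ and accepts $y$. If $x$ is itself a random positive example in $A$, this has probability $\rho(1-\rho)\le1/4$, where $\rho$ is the acceptance rate of $U$. That holds however badly the cell learner behaves.

In the group which contains $T$, the sample is close to a legitimate sample for the cell class. With probability above $1/4$, the cell learner then accepts $y$ while accepting little probability from $W(T)$. Step 3 separates these two situations.

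## 6 Stochastic logic programs

Progol models the instance distribution by a stochastic logic program [15]. Suppose that each instance $x$ has a single derivation, in which clause $i$ is used $\phi_i(x)$ times. The distribution is then log-linear in these counts, as developed by Cussens [3]. A real distribution will follow such a model only approximately, so an arbitrary bounded distortion is allowed here.

Fix a distribution $\mu$ on $X$, integers $k\ge0$ and $L\ge1$, a map $\phi:X\to\mathbb N^k$ with $\sum_i\phi_i(x)\le L$ for all $x$, and a number $\Gamma\ge1$. Let $\mathcal D(\mu,\phi,\Gamma)$ consist of all distributions of the form

$$D(x)\ \propto\ w(x)\,\mu(x)\prod_{i=1}^k\theta_i^{\phi_i(x)} .$$

Both the labels $\theta_i>0$ and the function $w:X\to[1,\Gamma]$ are unknown.

**Theorem 4 Programs with unique derivations.** *Let $n=1+\lfloor200\,k\ln(2L)\rfloor$. Then*

$$\kappa(\mathcal D(\mu,\phi,\Gamma))\le730\,n\,\Gamma^n .$$

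**Proof.** See Appendix A.4. □

All these families therefore fall under the second case of Theorem 2. For $\Gamma>1$ and $\mu$ of infinite support they have infinitely many free parameters. For $\Gamma\le1+1/n$, which includes an exact model, the cell number is $O(1+k\ln 2L)$. Only cell classes have to be analysed, and Theorem 1 supplies the rest.

The restriction to unique derivations matters. Take a program with two top-level clauses, each generating $\ell$ independent bits with its own labels, which may be zero. Let the first generate a uniform string with probability $1/7$, and the second a fixed string $x_j$ with probability $6/7$. As $x_j$ ranges over $\{0,1\}^\ell$ these distributions form a $2^\ell$-trap. By Theorem 3, some class of $\ell$-bit hypotheses then requires $\Omega(2^\ell)$ examples, although the program has only $O(\ell)$ labels.

## 7 Conclusion

Earlier characterisations of learning from positive data leave the distribution unrestricted and ask which classes are learnable. Angluin [1] did this for identification in the limit from random examples. Natarajan [16] and Geréb-Graus [6] did so for variants of PAC learning, and Ben-David, Mansouri, Mehrotra and Zampetakis [2] have settled the proper case. The classes obtained are severely restricted.

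A second line of work allows general classes and gives sufficient conditions on the distribution. It is known to the learner in [14, 4], and can be sampled in the model of Denis [5]. Kontonis, Tzamos and Zampetakis [11] treat unknown Gaussians, and Lee, Mehrotra and Zampetakis [12] treat exponential families under regularity assumptions.

The closest work is [13], where Lee, Mehrotra and Zampetakis ask whether general classes can be learned without strong distributional assumptions. They show that every VC class is learnable, to absolute error, when the distribution is smooth with respect to a reference distribution which can be sampled. Their theorems are not implied by those above, since they use a different error criterion and also cover infinite classes and running time. What is added here is a condition on the family which is necessary as well as sufficient, together with the gap between the two possible growth rates. No earlier result of this kind is known to the present author.

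Several ingredients are borrowed. The form of Theorem 2 recalls Sauer's lemma [17], and the amplification of a small advantage recalls boosting [18]. Random grouping to isolate a single hypothesis is in the spirit of Valiant and Vazirani [19]. Rejecting disputed regions in stages appears in [8, 13]. Traps are a weighted analogue of the star sets of Hanneke and Yang [9]. The proof of Theorem 4 combines classical conditioning on a sufficient statistic with an entropy argument familiar from random walks [10].

Three questions remain open. The exponents in Theorem 1 are not claimed to be optimal, and it is not known whether $\ln^3N$ can be reduced to $\ln N$ for every family. It is not known whether a finite cell number suffices for infinite VC classes on an infinite space. Finally, the lower bounds let the distribution depend on the target, so they do not characterise the setting in which the target is drawn independently of it.

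For finite hypothesis classes, the results identify the distributional knowledge which a representation-independent account of learning from positive data requires. The learner must be able to tell, better than chance, a forbidden region from one which merely has not yet been seen. For relative error and polynomial sample size, that ability is also enough.

## References

[1] D. Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

[2] S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

[3] J. Cussens. Parameter estimation in stochastic logic programs. *Machine Learning*, 44:245–271, 2001.

[4] A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. In *Proceedings of SODA*, 2015.

[5] F. Denis. PAC learning from positive statistical queries. In *Proceedings of ALT*, 1998.

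[6] M. Geréb-Graus. *Lower bounds on parallel, distributed and automata computations*. PhD thesis, Harvard University, 1989.

[7] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] S. Goldwasser, A.T. Kalai, Y. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. In *Proceedings of NeurIPS*, 2020.

[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[10] V.A. Kaimanovich and A.M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[11] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. In *Proceedings of FOCS*, 2019.

[12] J.H. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In *Proceedings of FOCS*, 2024. arXiv:2410.01656.

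[13] J.H. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. In *Proceedings of STOC*, 2026. arXiv:2504.10428.

[14] S. Muggleton. Learning from positive data. In *Proceedings of the Sixth International Workshop on Inductive Logic Programming*, 1996.

[15] S. Muggleton. Stochastic logic programs. In L. De Raedt, editor, *Advances in Inductive Logic Programming*. IOS Press, 1996.

[16] B.K. Natarajan. On learning Boolean functions. In *Proceedings of STOC*, 1987.

[17] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[18] R.E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[19] L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

## A Proofs of Theorems 1 to 4

### A.1 Theorem 1: reduction to cell classes

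**Proof.** Fix $D$ and $T$. Rescale $D$ so that $D(T)=1$, which changes neither conditional distributions nor relative errors. Write $P=D|_T$ and $\nu=n+1$. The supposition forces $\gamma<3/4$, except when a floor $g_0$ excludes every target, in which case there is nothing to prove. The first assertion of the theorem is the case $g_0=0$ of the second.

*Parameters.* Let $u_i=N(1-\gamma/6)^i$, and let $R$ be the least integer with $u_R\le\gamma\epsilon/2000$. Then $R=O(S/\gamma)$. Put

$$\zeta=\frac{\gamma^4}{3\cdot10^6R\nu},\qquad s=\left\lceil\frac{4000R\nu}{\gamma\zeta\epsilon}\right\rceil,\qquad r=\left\lceil\frac{32\ln(20R)}{\gamma^2}\right\rceil,$$

$$\xi=\frac\nu s,\qquad M_i=\left\lceil\frac{u_i}\xi\right\rceil,\qquad\Lambda=\frac{1000R\xi}\gamma,\qquad\lambda^*=\frac{128\Lambda}{\gamma^2}.$$

The rounds are numbered $0,\dots,R-1$. For these $i$ we have $\xi\le u_i$. Substitution gives

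$$u_i\le M_i\xi\le2u_i,\qquad s\zeta\lambda^*\le\frac\gamma{16},\qquad\lambda^*\le\frac\Lambda\zeta\le\frac\epsilon4. \tag{3}$$

The total number of examples satisfies $m\ge rs$, so also $s/m\le\gamma/16$.

Let $\Psi_i=\sum_HP(W(H))$ at the start of round $i$, and let $\Psi_R$ be its final value. Step 1 can only decrease this sum.

*Errors of omission.* Condition on the state after Step 1 of round $i$, and consider one trial. Let $C_H$ be the set cleared by the group containing $H$. We bound the expectation of $\sum_HP(W(H)\setminus C_H)$.

An instance $x\in W(H)$ lies outside the set $A$ of that group only if another hypothesis suspecting $x$ joins the group. After Step 1 this has probability at most $\zeta$. Such pairs $(H,x)$ contribute at most $\zeta\Psi_i$.

The remaining pairs contribute the sum over groups of $P(A\setminus C)$, where $C$ is the cleared set. Fix the groups and colours, and consider a group with $a=P(A)>0$. The number $B$ of examples in $A$ is binomial with parameters $s$ and $a$. So the contribution from being idle is

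$$a\Pr[B\le n]\le a\nu\,\mathbb E\frac1{B+1}\le\frac\nu{s+1}\le\xi .$$

Given that the group is active, its first $\nu$ examples are independent draws from $P|_A$. Given also $U$, put $\rho=P(A\cap U)/a$. The expected value of $P(A\setminus C)$ is then $a\rho(1-\rho)\le a/4$. The numbers $a$ sum over groups to at most $\Psi_i$. Hence

$$\mathbb E\sum_HP(W(H)\setminus C_H)\le\left(\tfrac14+\zeta\right)\Psi_i+M_i\xi .$$

A pair $(H,x)$ survives Step 3 only if it is uncleared in more than $(1/4+\gamma/2)r$ trials. Since $\zeta\le\gamma/4$, it follows that

$$\mathbb E\Psi_{i+1}\le\frac{(1/4+\zeta)\,\mathbb E\Psi_i+M_i\xi}{1/4+\gamma/2}\le\left(1-\frac\gamma3\right)\mathbb E\Psi_i+8u_i .$$

As $\Psi_0\le N=u_0$, induction gives $\mathbb E\Psi_i\le48u_i/\gamma$ for all $i\le R$. By two applications of Markov's inequality, with probability at least $0.9$,

$$\sum_{i<R}\frac{\Psi_i}{M_i}\le\Lambda\qquad\text{and}\qquad\Psi_R\le\frac\epsilon2. \tag{4}$$

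Step 1 of round $i$ adds at most $\Psi_i/(\zeta M_i)$ to $P(F)$. So (3) and (4) give

$$D(T\setminus G)\le P(F)+\Psi_R\le\frac\Lambda\zeta+\frac\epsilon2\le\frac{3\epsilon}4. \tag{5}$$

*Errors of commission.* Let $J=X\setminus(T\cup F\cup W(T))$ and $\lambda=D(J)$. Initially $J$ is empty. It can grow only in Step 3, and at the end $G\setminus T\subseteq J$.

Condition on the state after Step 1 of round $i$, and suppose that $\lambda\le\lambda^*$. In one trial, let $A$ and $C$ belong to the group containing $T$, and let $c$ be the colour of $T$. Put

$$T^*=A\setminus A_c,\qquad a=P(A),\qquad b=P(A_c),\qquad z=D(A\cap J).$$

Every instance of $A\cap W(T)$ lies in $A_c$, and $A$ is disjoint from $F$. Therefore $T^*\setminus T\subseteq A\cap J$, and

$$a-b\le D(T^*)\le a+z .$$

Instances of $T\cup J$ are not suspected by $T$. Such an instance enters $A$ only through another hypothesis, whose group and colour are independent of those of $T$. Hence

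$$\mathbb Ea\le\frac{\Psi_i}{M_i},\qquad\mathbb Ez\le\zeta\lambda,\qquad\mathbb E[\,b\mid\text{groups}\,]=\frac aK. \tag{6}$$

Call the trial *bad* if this group is active and either $y\notin U$ or $D(U\setminus T^*)>D(T^*)$. Write $e_0=3/4-\nu/K-\gamma\ge0$. We claim that, given the groups and colours,

$$\Pr[\text{bad}]\le e_0+\frac{\nu b}a+sz+\frac sm, \tag{7}$$

where $b/a$ is read as $0$ if $a=0$. If $a=0$ the group is idle and the claim is trivial. Otherwise the group is active with probability $\pi\le\min\{1,sa/\nu\}$, and there are two cases.

Suppose first that $a-b<1/m$. Then $\pi=\pi b/a+\pi(a-b)/a\le b/a+s/m$, which gives (7).

Suppose instead that $a-b\ge1/m$. Then $T^*$ is a member of the cell class whose probability, before rescaling, is positive and at least $g_0$. If the $\nu$ examples were drawn from $D|_{T^*}$, then

$$\Pr\big[\,y\notin U\ \text{or}\ D(U\setminus T^*)>D(T^*)\,\big]\le\mathbb E\,\mathrm{Rel}(U,T^*)\le e_0 .$$

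Indeed, given $U$, either $\mathrm{Rel}(U,T^*)=1$, or the second event is impossible and the first has probability at most $\mathrm{Rel}(U,T^*)$.

The examples are in fact drawn from $P|_A$. The distributions $P|_A$ and $D|_{T^*}$ have common mass at least $(a-b)/(a+z)$, so their total variation distance is at most $(b+z)/a$. Thus

$$\Pr[\text{bad}]\le\pi\left(e_0+\frac{\nu(b+z)}a\right)\le e_0+\frac{\nu b}a+sz,$$

which completes the proof of (7).

Averaging (7), and using (3) and (6), gives $\Pr[\text{bad}]\le3/4-7\gamma/8$. In a trial which is not bad, either $C$ is empty or $C\cap W(T)\subseteq U\setminus T^*$. In both cases $D(C\cap W(T))\le a+z$. Moreover $\mathbb E(a+z)\le\Psi_i/M_i+\xi$. Call the trial *safe* if

$$D(C\cap W(T))\le\frac8\gamma\left(\frac{\Psi_i}{M_i}+\xi\right).$$

By Markov's inequality a trial is unsafe with probability at most $3/4-7\gamma/8+\gamma/8=3/4-3\gamma/4$.

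The trials of a round are conditionally independent. By Hoeffding's inequality, at most $(3/4-5\gamma/8)r$ of them are unsafe, except with probability $\exp(-r\gamma^2/32)\le1/(20R)$. When this holds, every instance released from $W(T)$ has been cleared in at least $\gamma r/8$ safe trials. Summing over the safe trials shows that $\lambda$ increases by at most

$$\frac{64}{\gamma^2}\left(\frac{\Psi_i}{M_i}+\xi\right). \tag{8}$$

So with probability at least $0.95$, the bound (8) holds in every round which begins with $\lambda\le\lambda^*$. If (4) holds as well, induction over the rounds gives

$$\lambda\le\frac{64}{\gamma^2}(\Lambda+R\xi)\le\lambda^*\le\frac\epsilon4$$

throughout. Together with (5), this shows that $D(G\setminus T)+D(T\setminus G)\le\epsilon$ with probability at least $0.85$.

*Expected error.* Run the algorithm independently $q=\lceil50\ln(1/\epsilon)\rceil$ times, and accept the instances accepted by more than half of the runs. By Hoeffding's inequality at least $3q/4$ runs succeed, except with probability $\epsilon$. In that event every misclassified instance is misclassified by at least $q/4$ successful runs, so the error is at most $4\epsilon$. The expected relative error is therefore at most $5\epsilon$. The number of examples is

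$$m=qRrs=O\!\left(\frac{\nu^2R^3\ln(20R)}{\gamma^7\epsilon}\ln\frac1\epsilon\right).$$

Substituting $R=O(S/\gamma)$ and replacing $\epsilon$ by $\epsilon/5$ gives the stated bound. □

### A.2 Theorem 2: dichotomy

**Proof.** A $K$-cell class has at most $K$ members, so $\mathrm{Risk}_{\mathcal D}\ge\mathrm{Cell}_{\mathcal D}$. If case 1 fails, then $\mathrm{Cell}_{\mathcal D}(K,n)<3/4-(n+1)/K$ for some $K$ and $n$. The supposition of Theorem 1 holds with $\gamma$ equal to half the difference. Hence there is a constant $c\ge10$, depending on $n$ and $\gamma$, such that $c\ln^5(N/\epsilon)/\epsilon$ examples suffice for any error $\epsilon\le1/2$.

Given $m$, take $\epsilon=c\ln^5(Nm)/m$, which is at least $1/m$. If $\epsilon\le1/2$, then $m$ examples suffice for error $\epsilon$. Otherwise the risk is trivially at most $2\epsilon$. So case 2 holds with $c_{\mathcal D}=2c$.

The two cases are incompatible, as is seen by taking $N=2(m+1)$ with $m$ large.

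Case 2 implies $\mathrm{Cell}_{\mathcal D}(K,\lfloor K/10\rfloor)\to0$, so $\kappa(\mathcal D)$ is finite. Conversely, let $K=\kappa(\mathcal D)$ be finite and put $n=\lfloor K/10\rfloor$. Then $(n+1)/K\le1/5$, and every $K$-cell class has a learner with expected error at most $0.51$. Theorem 1 applies with $\gamma=1/25$ and gives $c=O(K^2)$. □

### A.3 Theorem 3: traps

**Proof.** For distributions $P$ and $Q$ write $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Total variation distance is at most $h$, and $h^2$ is subadditive over products.

*Lower bound.* Assume $K>12$, since otherwise the bound is trivial. Pair $D_j$ with the target $T_j=\{x_i:i\ne j\}$. Let $P_j=D_j|_{T_j}$, and let $\bar P$ give $x_i$ probability proportional to $p_i$.

Consider the vectors $u=(\sqrt{p_i})_i$ and $v=(\mathbf 1_{i\ne j}\sqrt{D_j(x_i)})_i$. They satisfy $\|u-v\|^2\le3$ and $\|u\|^2\ge K$. Therefore

$$h(\bar P,P_j)=\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\le\frac{2\|u-v\|}{\|u\|}\le\sqrt{\frac{12}K}.$$

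Also $D_j(T_j)\le(\sqrt{2K}+1)^2\le6K$, so any output containing $x_j$ has relative error 1. If $y$ is one further positive example, it follows that

$$1-\mathbb E\,\mathrm{Rel}(G,T_j)\le\Pr[x_j\notin G,\ y\in G].$$

Draw $x_j$ from $\bar P$. Replacing the $m+1$ examples by draws from $\bar P$, independent of $j$, changes this probability by at most $\sqrt{12(m+1)/K}$. After the replacement it equals $\mathbb E[(1-\bar P(G))\bar P(G)]\le1/4$.

*Upper bound.* Let $P=D|_T$ and $\eta=2\ln(mN|\mathcal D|)/m$. Among the distributions $D'|_H$, with $D'\in\mathcal D$ and $H\in\mathcal H$, let $Q$ maximise the likelihood of the sample. By Markov's inequality for the square root of the likelihood ratio, a fixed candidate $Q'$ does at least as well as $P$ with probability at most $(1-h^2(P,Q')/2)^m$. So $h^2(P,Q)\le\eta$, except with probability $1/m$. Assume that this holds.

Call $x$ *exposed* if $Q(x)>0$ and there is a pair $(D',H)$ with

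$$h^2(D'|_H,Q)\le\eta,\qquad x\notin H,\qquad\frac{D'(x)}{D'(H)}\ge6KQ(x).$$

Fix one such witness for each exposed instance. The learner outputs the set $G$ of instances which have $Q(x)>0$ and are not exposed.

The pair $(D,T)$ satisfies the first condition. Hence $D(G\setminus T)/D(T)\le6KQ(X\setminus T)\le6K\eta$. Also $P(X\setminus G)\le2Q(X\setminus G)+2\eta$. It remains to bound the $Q$-probability of the exposed instances.

Instances with $Q(x)<1/(m|X|)$ have total probability at most $1/m$. The other exposed instances fall into $O(\ln(m|X|))$ bands of the form $Y=\{x\text{ exposed}:q\le Q(x)<2q\}$. We show that $Q(Y)\le8K\eta$ for each band, which proves the theorem.

Suppose not, and draw $x_1,\dots,x_{2K}$ independently from $Q|_Y$. Let $(D'_j,H_j)$ be the witness for $x_j$. Put

$$D_j=\frac{D'_j}{qD'_j(H_j)},\qquad p_i=\frac{Q(x_i)}q,\qquad\delta_{ji}=\left(\sqrt{\mathbf 1_{H_j}(x_i)D_j(x_i)}-\sqrt{p_i}\right)^2 .$$

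For $i\ne j$ we have $\mathbb E\delta_{ji}\le2\eta/Q(Y)$, so $\mathbb E\sum_{i\ne j}\delta_{ji}<1/2$. By Markov's inequality, in some outcome at least $K$ indices $j$ satisfy $\sum_{i\ne j}\delta_{ji}<1$.

For such a $j$, every $x_i$ with $i\neq j$ lies in $H_j$, since otherwise $\delta_{ji}=p_i\ge1$. In particular $x_i\ne x_j$, and the indicator in $\delta_{ji}$ equals 1. Finally $D_j(x_j)\ge6Kp_j\ge6K$. These $K$ indices form a trap, which is a contradiction. □

### A.4 Theorem 4: programs with unique derivations

**Proof.** Consider any number of cells $A_1,\dots,A_K$, with union $A$. Define the *count* of a tuple of instances to be the sum of their vectors $\phi$. Let $Z(t)$ be the $\mu^n$-probability of the tuples in $A^n$ with count $t$. Let $Z_j(t)$ be the probability of those among them which have an entry in $A_j$.

Put $\delta=1/(12\Gamma^n)$, and call cell $j$ *prominent for $t$* if $Z_j(t)>\delta Z(t)$. Since $\sum_jZ_j(t)\le nZ(t)$, at most $n/\delta$ cells are prominent for any $t$.

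The learner draws $n-1$ examples, with count $t'$, and then $v=\lceil6n/\delta\rceil$ more. It accepts $x\in A_j$ if one of the last $v$ examples lies in $A_j$, or if $j$ is not prominent for $t'+\phi(x)$. It rejects everything outside $A$.

Let $T=A\setminus A_c$, and rescale so that $D(T)=1$. Write $D=wD_0$. Then $D_0(T)\le1$, and on tuples with count $t$ we have $D_0^n=\omega(t)\mu^n$ for some $\omega(t)\ge0$.

*Errors of commission.* No example lies in $A_c$. If $c$ is not prominent for $t$, then $Z_c(t)\le2\delta(Z(t)-Z_c(t))$. Summing over such $t$,

$$\mathbb E\,D(G\setminus T)\le\Gamma^n\sum_t\omega(t)Z_c(t)\le2\delta\Gamma^n\sum_t\omega(t)\big(Z(t)-Z_c(t)\big)\le2\delta\Gamma^nD_0(T)^n\le\frac16 .$$

*Errors of omission.* Let $x$ be a fresh positive example. Then $t=t'+\phi(x)$ is a symmetric function of $n$ independent examples. The mutual informations between these examples and $t$ are equal, and by independence their sum is at most the entropy of $t$.

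If $k=0$ this entropy is zero. Otherwise $t$ takes at most $\binom{nL+k}k\le(e(1+uL))^k$ values, where $u=n/k\ge200\ln(2L)$. So

$$I(x;t)\le\frac{1+\ln u+\ln(2L)}u\le\frac1{18}.$$

By Pinsker's inequality, $(x,t)$ is within total variation distance $1/6$ of an independent pair with the same marginals.

For an independent pair, condition on $t$. The probability that $x$ falls in a given cell which the last $v$ examples miss is at most $1/(v+1)$. So $x$ is rejected with probability at most $(n/\delta)/(v+1)\le1/6$. For the actual pair it is rejected with probability at most $1/3$.

The expected relative error is therefore at most $1/2$, using $n-1+v\le73n\Gamma^n$ examples. Taking $K=10(n-1+v)$ gives the bound on the cell number. □
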